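\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oracle}{{\sf D}^{\eps}}
\newcommand{\conv}{\mathop{\mathrm{conv}}}
\newcommand{\dist}{\mathrm{dist}_H}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Algo}[Th]{Algorithm}

\title{The number of inexact directional derivatives\\ needed to construct a subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subdifferential of a maximum of finitely many smooth functions is a polytope, and finitely many exact directional derivatives determine it. Audet and Hare asked how to reconstruct it when each derivative carries an error of size $\eps$. We answer this question in every dimension $n\ge2$ and for every bound $k\ge3$ on the number of vertices, with no assumption on the shape of the polytope. No number of evaluations independent of $\eps$ guarantees accuracy $O(\eps)$. For polytopes of bounded diameter, accuracy $5\eps$ takes $\Theta(\log\log(1/\eps))$ evaluations. For every sufficiently large constant $C$, accuracy $C\eps$ takes $(c(n,k)+o(1))\log_2\log_2(1/\eps)$ evaluations, where $c(n,k)=\max_{0\le m<n}m(k-1-m)$. The same constant governs the trade-off between accuracy and number of evaluations, and the same results hold for noisy function values.
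\end{abstract}

\noindent{\bf Key words.} subdifferential, directional derivative, inexact oracle, derivative-free optimization, Geometric Probing.

\medskip
\noindent{\bf AMS subject classifications.} Primary 52B55, 90C56; Secondary 49J52, 68Q25.

\section{Introduction}

The subdifferential holds the first-order information about a nonsmooth function: it decides stationarity and supplies descent directions \cite{RW}. For a smooth function on $\R^n$, this information is easy to recover from inexact data. If directional derivatives are known to within $\eps$, then $n$ of them give the gradient to within $\sqrt n\,\eps$. The error is proportional to $\eps$, and the number of evaluations does not depend on $\eps$. Much of the theory of derivative-free optimization rests on estimates with these two properties \cite{CSV}.

Several nonsmooth methods approximate the subdifferential from sampled gradients or finite differences \cite{BKS,BLO,HN,Kiwiel}. With such methods in mind, Audet and Hare \cite{AH} studied how many directional derivatives determine a polyhedral subdifferential. They related the question to Geometric Probing, and gave algorithms for exact derivatives in $\R^2$, and in $\R^n$ with at most three vertices. Finite differences are not exact, however. Their paper ends with an example in which the planar algorithm stalls on inexact data, and with the problem of adapting the reconstruction to such data.

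The present paper solves this problem for all dimensions and all numbers of vertices. Suppose that the subdifferential lies in $\R^n$, has at most $k$ vertices and has diameter at most $R$. Each directional derivative is known to within $\eps$, and the subdifferential is wanted to within Hausdorff distance $\delta$. With logarithms in base $2$, put
\begin{equation}\label{eq:Lambda}
\Lambda=\log\frac{\log(R/\eps)}{\log(\delta/\eps)}
\end{equation}
and, with $m$ ranging over the integers,
\[
c(n,k)=\max_{0\le m\le n-1}m(k-1-m)=
\begin{cases}\lfloor (k-1)^2/4\rfloor&\text{if }k\le 2n-1,\\ (n-1)(k-n)&\text{if }k\ge 2n-1.\end{cases}
\]
For fixed $n\ge2$ and $k\ge3$, we prove that
\begin{itemize}
\item every algorithm, even a randomized one, needs $c(n,k)\Lambda-O(\log(\Lambda+2))$ evaluations (Section~\ref{sec:lower});
\item if $\delta\ge C_0\eps$, where $C_0$ depends only on $n$ and $k$, then an explicit deterministic algorithm uses at most $c(n,k)\Lambda+O(\log(\Lambda+2))$ evaluations (Subsection~\ref{sec:full});
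\item accuracy $5\eps$ can be reached with $O(\log\log(R/\eps))$ evaluations, even if no bound on the number of vertices is known (Subsection~\ref{sec:five}); and
\item the same upper and lower bounds hold when only noisy function values are available (Section~\ref{sec:values}).
\end{itemize}
Thus the two properties of the smooth estimate cannot both be kept, already for a maximum of three linear functions of two variables. Either one can be kept at a small loss in the other. For $R=1$, an error proportional to $\eps$ costs $\Theta(\log\log(1/\eps))$ evaluations. For a small fixed $\gamma>0$, the error $\eps^{1-\gamma}$ costs about $c(n,k)\log(1/\gamma)$ evaluations, however small $\eps$ is.

Section~\ref{sec:def} states the problem and the main theorem, and reviews earlier work. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:sub} develops two subroutines, from which Section~\ref{sec:upper} builds the algorithms. Section~\ref{sec:values} treats function values, and Section~\ref{sec:disc} lists what remains open.

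\section{Definitions and problem abstraction}\label{sec:def}

Let $f=\max\{f_1,\dots,f_k\}$ with each $f_i\in\mathcal C^1$. The subdifferential of $f$ at $\bar x$ is the polytope
\[
X=\partial f(\bar x)=\conv\{\nabla f_i(\bar x): f_i(\bar x)=f(\bar x)\},
\]
and the directional derivative $df(\bar x;d)$ is its support function $h_X(d)=\max_{v\in X}d^\top v$ \cite[Ex 8.31]{RW}. Every polytope with at most $k$ vertices arises in this way. The problem is therefore the following.
\begin{quote}\em
An unknown nonempty polytope $X\subset\R^n$ has at most $k$ vertices and diameter at most $R$. Given $d\in\R^n$, an oracle returns a number $\oracle(d)$ with $|\oracle(d)-h_X(d)|\le\eps\|d\|$. Find a polytope $S$ with $\dist(S,X)\le\delta$.
\end{quote}
Here $\|\cdot\|$ is the Euclidean norm and $\dist(S,X)=\max_{\|d\|=1}|h_S(d)-h_X(d)|$ is the Hausdorff distance. The factor $\|d\|$ prevents the removal of the error by rescaling $d$. The errors are otherwise arbitrary. As in \cite{AH}, only oracle calls are counted.

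Let $N=N(n,k;R,\eps,\delta)$ be the least number of calls with which a deterministic algorithm solves the problem for every such $X$ and every such oracle.

\begin{Th}[Main theorem]\label{th:main}
Let $n\ge2$ and $k\ge3$. There is a constant $C_0=C_0(n,k)$ such that
\begin{align*}
N&=c(n,k)\,\Lambda+O_{n,k}(\log(\Lambda+2))&&\text{whenever } C_0\eps\le\delta\le R,\\
N&=\Theta_{n,k}(\Lambda+1)&&\text{whenever } 5\eps\le\delta\le R.
\end{align*}
\end{Th}

This is the combination of Theorems~\ref{th:lower}, \ref{th:upper} and \ref{th:five}.

\subsection{Links to Geometric Probing and inexact oracles}

A call with $\eps=0$ is a hyperplane probe. The number of exact probes that determine a polygon is known \cite{CY,DEY,Li}. Dobkin, Edelsbrunner and Yap \cite{DEY} also showed that, in every fixed dimension, a number of exact probes linear in the number of vertices and facets suffices. Like the algorithms of \cite{AH,DEY}, ours grows an inner approximation one vertex at a time and compares it with an outer approximation. Exact probes of planar convex sets that need not be polygons are studied in \cite{LB}, and in \cite{KY}, where four directional derivatives are shown to give one subgradient.

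For inexact data, the closest work is that of Filmus, Moran and Nesterova \cite{FMN}, who study the present oracle when $k=1$. They show that the best possible accuracy is $\sqrt{2n/(n+1)}\,\eps$, and that the excess over this limit decays doubly exponentially with the number of calls. The double logarithm found here has a different origin. It concerns accuracy $C\eps$ for arbitrarily large $C$, and it is absent when $k\le2$. The reductions between weak oracles for a general convex set \cite{GLS,LSV} find a point or a separating hyperplane, with bounds polynomial in $\log(R/\eps)$. Bhattacharyya, Kannan and Kumar \cite{BKK} approximate a polytope in high dimension with $k^{O(R^2/\delta^2)}$ calls to an oracle that returns approximate maximizers. Random errors are treated in statistics; see \cite{Gunt}. We know of no earlier tight bound for inexact probes that holds uniformly over all polytopes with $k\ge3$ vertices, even in the plane.

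\subsection{Notation}\label{sec:notation}

The vertex set of $X$ is $X_v$, and $n_v=|X_v|\le k$. The coordinate vectors are $\e_j$, and $\B=[-1,1]^n$, so that $h_\B(d)=\|d\|_1$. From here on, $O(\cdot)$ without subscripts hides absolute constants only. We put
\[
F=2\binom{n+k}{k}\ge nk,\qquad \kappa=\frac{(32F)^{-k}}{300k},\qquad K_1=10\,(8nk^2)^n .
\]

Let $S$ be the convex hull of at most $k$ known points. Intersect the normal cones at the vertices of $S$ with the orthants. This gives pointed cones that cover $\R^n$, on each of which $h_S$ and $\|\cdot\|_1$ are linear. Let $D(S)$ be the set of generators of their extreme rays, scaled so that $\|d\|_1=1$. By convexity, for every nonempty compact convex set $Y$,
\begin{equation}\label{eq:D}
\max_{\|d\|_1=1}\big(h_Y(d)-h_S(d)\big)=\max_{d\in D(S)}\big(h_Y(d)-h_S(d)\big).
\end{equation}
An extreme ray of a cone at the vertex $w$ spans a line defined by $n-1$ equations of the form $d_j=0$ or $d^\top(w-w')=0$. This line is determined by a choice of $n$ objects among the coordinates and the vertices. Hence $|D(S)|\le F$.

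Given $M>0$, define the \emph{slacks} $s_d(x)=h_S(d)+2M-d^\top x$. Applying \eqref{eq:D} to single points gives
\begin{equation}\label{eq:P}
P:=S+2M\B=\{x: s_d(x)\ge0\text{ for all }d\in D(S)\}.
\end{equation}

\section{A lower bound from thin polytopes}\label{sec:lower}

A planar example shows where the double logarithm comes from.

\begin{Ex}
Let $H=30\eps$, and let $X$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(x,H)$, where $H\le x\le 1/4$. Doubling $x$ moves the triangle by more than $10\eps$ in Hausdorff distance, so accuracy $5\eps$ requires knowing $x$ to within a factor of $2$. For $s\ge0$ we have $h_X(-s,1)=\max\{0,H-sx\}$. This is $0$ if $sx\ge H$, and within $\eps$ of $H$ if $sx\le H/30$. Unless $s$ has just the right order of magnitude, the call only compares $x$ with $H/s$. One is left with a binary search among about $\log(1/\eps)$ orders of magnitude.
\end{Ex}

In general, we place $k-1-m$ vertices slightly above an $m$-dimensional simplex. Each of them then hides $m$ orders of magnitude.

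\begin{Th}[Lower bound]\label{th:lower}
Let $n\ge2$, $k\ge3$, $c=c(n,k)$ and $2\eps\le\delta\le R$. Suppose that a randomized algorithm makes at most $T$ calls, and succeeds with probability at least $1/2$ for every polytope and oracle. Then
\[
T\ge c\Lambda-c\log(\Lambda+2)-O_{n,k}(1).
\]
\end{Th}

\begin{proof}
Choose $m\in\{1,\dots,n-1\}$ and $p=k-1-m$ with $mp=c$. Put
\[
H=6\delta,\qquad Q=\frac{mpH}{\eps}\ge12p,\qquad L=\left\lfloor\frac{\log(R/(4mH))}{p\log Q}\right\rfloor .
\]
Both $\log Q$ and $\log(4mH/\eps)$ are $O_{n,k}(\log(\delta/\eps))$. We may assume that $\Lambda$ is large in terms of $n$ and $k$. Then $L\ge1$ and $\log L\ge\Lambda-O_{n,k}(1)$.

\emph{The family.} Let $\Sigma=\conv\{0,\frac R2\e_1,\dots,\frac R2\e_m\}$. For $i=1,\dots,p$, let
\[
v^i=\sum_{j=1}^m x^i_j\e_j+iH\e_{m+1},\qquad x^i_j\in\{HQ^\nu:\ \nu\in\mathbb Z,\ (i-1)L\le\nu<iL\},
\]
and let $X=\conv(\Sigma\cup\{v^1,\dots,v^p\})$. There are $L^c$ choices. Since $x^i_j\le R/(4m)$ and $pH\le R/4$, each $X$ lies in the ball of radius $R/2$ about $0$.

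Suppose that two choices $X,\bar X$ have $x^i_j<\bar x^i_j$. The vector $d=\e_{m+1}-(H/\bar x^i_j)\e_j$ has norm at most $\sqrt2$. We have $d^\top\bar v^{i'}\le(i-1)H$ for $i'\le i$, and $d^\top\bar v^{i'}\le pH-QH<0$ for $i'>i$. Hence $h_{\bar X}(d)\le(i-1)H$, while $h_X(d)\ge iH-H/Q$. Thus $\dist(X,\bar X)\ge H/(2\sqrt2)>2\delta$, and no output is correct for two choices.

\emph{The oracle.} We define it for $\|d\|=1$ and extend it by positive homogeneity. Call the term $d_jx^i_j$ \emph{large} if its absolute value is at least $pH$, \emph{small} if its absolute value is less than $pH/Q=\eps/m$, and \emph{critical} otherwise. Given $d$, at most one value of $x^i_j$ makes the term critical.

If $v^i$ has a large term, then $d^\top v^i\le h_\Sigma(d)$. Indeed, the positive terms add up to at most $h_\Sigma(d)/2$, and the last coordinate contributes at most $pH$. A large negative term cancels this contribution. A large positive term forces $pH\le h_\Sigma(d)/2$.

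The oracle computes $h_X(d)$ after discarding every $v^i$ that has a large term, and replacing all small terms by $0$. Its error is less than $\eps$.

\emph{Counting.} Given $d$, let $i$ be the largest index for which some admissible position of $v^i$ has no large term. If there is no such index, the answer is $h_\Sigma(d)$. Otherwise, for every choice of $X$, the vertices after $v^i$ are discarded, and all terms of the vertices before $v^i$ are small. The answer is therefore determined by $d$ and the following \emph{outcome}: either the statement that $v^i$ has a large term, or else the set of its critical coordinates.

A coordinate is determined once it has appeared in an outcome. Given the earlier directions and outcomes, at most two outcomes contain no new coordinate. There are at most $2^m$ other outcomes, and these occur at most $c$ times in a run. So a deterministic algorithm with $T$ calls has at most
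\[
2^T\sum_{q=0}^c\binom Tq2^{mq}\le2^T(1+2^mT)^c
\]
different runs on the family. By averaging, some fixed value of the random seed succeeds on half of the family. Hence $2^{T+1}(1+2^mT)^c\ge L^c$. If $T\le c\Lambda$, taking logarithms gives the claim; otherwise the claim is trivial.
\end{proof}

\section{Two subroutines}\label{sec:sub}

\subsection{Estimating the slope of one piece}

The first subroutine finds a place where finite differences can be trusted.

\begin{Lem}\label{lem:slope}
Let $g(z)=\min_{1\le i\le k}(a_i+z^\top y^i)$, and suppose that $g$ can be evaluated on $[-2,2]^n$ with error at most $\eta$. With at most $3n^2k^2$ evaluations, one can find a vector $y$ with $\|y-y^i\|_\infty\le K_1\eta$, for some index $i$ that attains the minimum at a point of $[-2,2]^n$.
\end{Lem}

\begin{proof}
Put $J=nk^2$ and $\beta=(8J)^{-n}$. Call $z(s)=(s,s^2,\dots,s^n)$ a \emph{node} if $s\in\{1/J,2/J,\dots,1\}$. Consider a hyperplane $b^\top z=b_0$ with $\|b\|_\infty=1$. If it meets $\conv\{z(s)\pm\beta\e_j:1\le j\le n\}$, then the polynomial $b^\top z(s)-b_0$ has absolute value at most $\beta$ at $s$. This happens for at most $n$ nodes, since otherwise Lagrange interpolation would bound all coefficients by $(n+1)(2J)^n\beta<1$. The kinks of $g$ lie in at most $\binom k2$ hyperplanes, and $J>n\binom k2$. So $g$ is affine on this convex hull for some node.

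Evaluate $g$ at all nodes $z$ and all points $z\pm\beta\e_j$. Select a node at which the $n$ measured second differences $g(z+\beta\e_j)-2g(z)+g(z-\beta\e_j)$ have absolute value at most $4\eta$. We have just seen that one exists. Let $y$ be the vector of measured forward difference quotients there, and let $i$ attain the minimum at this node. By concavity, $y^i_j$ lies between the true forward and backward quotients, which differ by at most $8\eta/\beta$. Hence $\|y-y^i\|_\infty\le10\eta/\beta=K_1\eta$.
\end{proof}

\subsection{Finding an order of magnitude}

The second subroutine accounts for the leading term of the cost. Among lines with a small intercept, it locates one whose slope is nearly the least in its family.

\begin{Lem}\label{lem:scale}
Let $V$ and $J$ be nonempty sets with $|V|\le k$ and $|J|\le F$. Let $a:V\to[0,\infty)$ have minimum $0$. Let $b_j:V\to(0,\infty)$ for $j\in J$, and suppose that $b=\min_jb_j$ takes its values in a known interval $[\rho_-,\rho_+]$ with $\rho_->0$. Let $\tau,\eta>0$ satisfy $\Gamma:=\kappa\tau/\eta\ge2$. Suppose that each function
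\[
\psi_j(t)=\min\Big\{\tau,\ \min_{v\in V}\big(a(v)+tb_j(v)\big)\Big\},\qquad t>0,
\]
can be evaluated with error at most $\eta$. Let $\lambda\ge0$ satisfy $\log(2\rho_+/\rho_-)\le2^\lambda\log\Gamma$.

Then $\lambda+O(kF^2\log(\lambda+2))$ evaluations suffice to find $j\in J$ and $t>0$ with the following property. Every $v$ at which $a+tb_j$ is within $\kappa\tau$ of its minimum satisfies
\begin{equation}\label{eq:scale}
a(v)+tb_j(v)\le\tau,\qquad tb(v)\ge\kappa\tau,\qquad b_j(v)\le2b(v).
\end{equation}
\end{Lem}

The search must serve all the functions $\psi_j$ at the price of one bisection. In this respect it is a noisy relative of the problem of finding an extremum by threshold queries \cite{GGKLS}. Its last phase is a Newton iteration in the style of Dinkelbach \cite{Dink}.

\begin{proof}
The function
\[
\psi(t)=\min_j\psi_j(t)=\min\Big\{\tau,\ \min_{v}\big(a(v)+tb(v)\big)\Big\}
\]
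is concave and nondecreasing, and has at most $k$ breakpoints. It can be measured to within $\eta$ by $F$ evaluations. Put
\[
g=\frac\tau2(32F)^{-k},\qquad\gamma=\frac g{48k},\qquad\text{so that}\qquad \gamma\ge3\kappa\tau\ge6\eta.
\]
Let $\Delta(t)=\psi(t)-\psi(t/2)$, and let $\hat\Delta(t)$ be its measured value plus $2\eta$. Then $\Delta\le\hat\Delta\le\Delta+4\eta$. To \emph{test} $t$ is to compute $\hat\Delta(t)$, and $t$ is \emph{accepted} if $\hat\Delta(t)\ge2\gamma$. A tested point with $\Delta\ge2\gamma$ is accepted, and an accepted point has $\Delta\ge\gamma$.

\medskip
\emph{Step 1: an accepted point suffices.} Suppose that $2t$ is accepted. Let $j$ minimize the measured values of $\psi_j(t)$. Then
\[
\psi_j(t)\le\psi(t)+2\eta\le\psi(2t)-2\kappa\tau<\tau,
\]
so $\psi_j(t)$ is the minimum of $a+tb_j$. If $v$ is within $\kappa\tau$ of this minimum, then
\[
a(v)+tb_j(v)+\kappa\tau\le\psi(2t)\le\min\{\tau,\ a(v)+2tb(v)\}.
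\]
Together with $b\le b_j$, this gives \eqref{eq:scale}.

\medskip
\emph{Step 2: bisection.} The \emph{rise} of an interval $[\ell,u]$ is $\psi(u)-\psi(\ell)$. We shall find either an accepted point, or an interval with rise at least $g$ and $u/\ell\le\Gamma$.

The search runs in stages. A stage starts from an interval $[\ell^0,u^0]$ and a lower bound $G$ on its rise. In the first stage these are $[\tau/(2\rho_+),\tau/\rho_-]$ and $G=\tau/2$. Each later stage divides $G$ by $32F$. We shall see that there are at most $k$ stages, so that $\mu:=G/(8F)\ge4g$ throughout.

Let $y^0$ be the measured value of $\psi(\ell^0)$. Set $\theta=y^0+G/2$, $\ell=\ell^0$, and $u_j=u^0$ for all $j$. At all times let $u=\max_ju_j$ and
\[
W=\int_\ell^uB^{|\{j\,:\,u_j>s\}|}\,d(\log s),\qquad\text{where }B=\lambda+4 .
\]
While $u/\ell>\Gamma$, choose $j$ with $u_j=u$, and choose the point $t$ that splits this integral into equal halves. Let $y$ be the measured value of $\psi_j(t)$.
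\begin{itemize}
\item[(i)] If $y\le\theta$, set $\ell\leftarrow t$.
\item[(ii)] If $y\ge\theta+\mu$, set $u_j\leftarrow t$.
\item[(iii)] Otherwise let $y'$ be the measured value of $\psi(t)$. If $y'\le y^0+G/4$, set $\ell\leftarrow t$, $u_j\leftarrow t$ and $\theta\leftarrow\theta-\mu$. If not, \emph{interrupt} the stage at $t$.
\end{itemize}
These rules maintain
\begin{equation}\label{eq:inv}
\psi(\ell)\le\theta+\eta,\qquad\psi_j(u_j)\ge\theta+\mu-\eta\quad\text{for all }j .
\end{equation}
This is clear at the start and in cases (i) and (ii). While \eqref{eq:inv} holds, the rise of $[\ell,u]$ is at least $\mu-2\eta\ge g$, and so $\ell<u$. An index updated in case (iii) has $u_j\le\ell$ from then on, and is not chosen again in this stage. Hence $\theta$ is lowered at most $F$ times and stays above $y^0+G/4$. This and $y>\theta$ show that case (iii) preserves \eqref{eq:inv}. If the loop ends with $u/\ell\le\Gamma$, we have the desired interval.

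Suppose that the stage is interrupted at $t$. Then $[\ell^0,t]$ has rise at least $G/4-2\eta$, and $[t,u^0]$ has rise at least $G/2-\mu-2\eta$. Both numbers exceed $G/5$. Test $t$ and $u^0$, and stop if either is accepted. If $\psi$ is affine on one of the two intervals, concavity gives $\Delta\ge G/10\ge2\gamma$ at its right endpoint. So if neither point is accepted, both intervals have a breakpoint in their interior.

In that case, start the next stage from $[\ell,t]$ if $y'\ge\theta+\mu/2$, and from $[t,u]$ otherwise. By \eqref{eq:inv}, the new interval has rise at least $\mu/2-2\eta\ge G/(32F)$. It has fewer interior breakpoints than $[\ell^0,u^0]$, which had at least two. Thus there are at most $k$ stages.

\medskip
\emph{Step 3: the cost of bisection.} An iteration that is not interrupted multiplies $W$ by at most $\frac12(1+1/B)$. Since $\log(u/\ell)\le W\le B^F\log(u/\ell)$, a change of stage multiplies $W$ by at most $B^F$. Initially $W\le B^F2^\lambda\log\Gamma$, and before each iteration $W>\log\Gamma$. The total number $T$ of uninterrupted iterations therefore satisfies
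\[
(T-1)\big(1-\log(1+1/B)\big)\le\lambda+kF\log B .
\]
For $B\ge4$ we have $(1-\log(1+1/B))^{-1}\le1+3/B$. Hence $T\le\lambda+4+2kF\log B$. Each stage uses $O(F^2)$ other evaluations.

\medskip
\emph{Step 4: Newton steps.} Let $[\ell,u]$ have rise at least $g$ and $u/\ell\le\Gamma$. Test $t_0=\ell$. As long as $t_i$ is not accepted, test
\[
t_{i+1}=4\gamma t_i/\hat\Delta(t_i).
\]
We show by induction that $t_i\ge\ell$ and $\psi(t_i)\le\psi(\ell)+8\gamma i$ for $i\le2k+1$. If this holds for $i$, then $\psi(u)-\psi(t_i)\ge g/2$, so $t_i<u$. By concavity,
\[
\Delta(t_i)\ge\frac{t_i}2\cdot\frac{g/2}u\ge\frac g{4\Gamma}\ge4\eta .
\]
Thus $0<\Delta(t_i)\le\hat\Delta(t_i)\le2\Delta(t_i)$. If $t_i$ is not accepted, then $t_{i+1}>2t_i$, and concavity gives $\psi(t_{i+1})-\psi(t_i)\le2\Delta(t_i)t_{i+1}/t_i\le8\gamma$. This completes the induction.

If $(t_i/2,t_{i+1})$ contains no breakpoint, then $\Delta(t_{i+1})=\Delta(t_i)t_{i+1}/t_i\ge2\gamma$, and $t_{i+1}$ is accepted. For $i=0,2,\dots,2k$, these $k+1$ intervals are disjoint. So one of $t_0,\dots,t_{2k+1}$ is accepted, after $O(kF)$ evaluations.
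\end{proof}

\section{Reconstruction in $n$-dimensional space}\label{sec:upper}

Put
\[
K=1536\,n^2(3\sqrt n)^nK_1\kappa^{-2n},\qquad\omega=K\eps,\qquad C_0=2\sqrt n\,K .
\]
A vertex at which $X$ is almost flat cannot be located to within $O(\eps)$. We ask instead that it be accurate in the directions in which it is nearly optimal.

\begin{Def}
A point $w$ \emph{represents} the vertex $v\in X_v$ if, for all $d\in\R^n$,
\[
|d^\top(w-v)|\le\tfrac12\big(h_X(d)-d^\top v\big)+\omega\|d\|_1 .
\]
\end{Def}

Such a point lies in $X+\omega\B$. We shall obtain representatives from the following immediate implication, valid for $\chi,M>0$ and all $d$:
\begin{equation}\label{eq:mac}
v\pm\frac{w-v}\chi\in X+3M\B\quad\Longrightarrow\quad|d^\top(w-v)|\le\chi\big(h_X(d)-d^\top v\big)+3\chi M\|d\|_1 .
\end{equation}
The hypothesis says that $w$ lies in a shrunken Macbeath region \cite{Mac} of $X+3M\B$ about $v$.

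\subsection{Finding one more vertex}

Let $S$ be the convex hull of at most $k$ points, each of which represents a vertex. Suppose that we know $M\ge2\omega$ and $d^1\in D(S)$ with
\begin{equation}\label{eq:gap}
X\subset S+M\B,\qquad h_X(d^1)\ge h_S(d^1)+M-2\eps .
\end{equation}
With the slacks and the polytope $P$ of \eqref{eq:P}, we then have
\begin{equation}\label{eq:basic}
s_d\ge M\text{ on }X\quad\text{for all }d\in D(S),\qquad P\subset X+3M\B .
\end{equation}
Suppose also that, for $1\le m<n$, we know an upper bound $R_m$ on the radius of every $m$-dimensional Euclidean ball contained in $P$.

One call measures the minimum over $X$ of a linear combination of slacks, because
\begin{equation}\label{eq:call}
\min_{x\in X}\sum_r\alpha_rs_{d^r}(x)=\sum_r\alpha_r\big(h_S(d^r)+2M\big)-h_X\Big(\sum_r\alpha_rd^r\Big).
\end{equation}
The error is at most $\eps\sum_r|\alpha_r|$. The algorithm builds such a combination one term at a time. Each new term corresponds to a facet of $P$ that is nearly the closest to the vertex sought, along directions parallel to the facets already chosen. This is the pivoting rule of orthogonal factorization \cite{BG}, carried out without knowing the vertex.

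\begin{Algo}[Finding one more vertex, given $S$, $M$, $d^1$ and $R_1,\dots,R_{n-1}$]\label{alg:one}\

\smallskip\noindent
{\sf Initialize.} Set $\eta=2n\eps$, $\tau_r=\kappa^{r-1}M/4$ for $1\le r\le n$, $\alpha_1=1$ and $\phi_1=s_{d^1}$.

\smallskip\noindent
{\sf For $r$ from $2$ to $n$:}
\begin{itemize}
\item Let $U_r$ be the orthogonal complement of $d^1,\dots,d^{r-1}$. Let $\pi_r(d)$ be the length of the projection of $d$ onto $U_r$.
\item Apply Lemma~\ref{lem:scale} with $V=X_v$, $J=\{d\in D(S):\pi_r(d)>0\}$, $\tau=\tau_{r-1}$ and
\[
a=\phi_{r-1}-\min_X\phi_{r-1},\qquad b_d=\frac{s_d}{\pi_r(d)},\qquad[\rho_-,\rho_+]=[M,R_{n-r+1}].
\]
\item If it returns $d^r$ and $t$, set $\alpha_r=t/\pi_r(d^r)$ and $\phi_r=\phi_{r-1}+\alpha_rs_{d^r}$.
\end{itemize}
{\sf Finish.} With $\zeta=\tau_n/(16nM)$, apply Lemma~\ref{lem:slope} to
\[
g(z)=\min_{v\in X_v}\sum_{r=1}^n(1+\zeta z_r)\,\alpha_rs_{d^r}(v)
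\]
to obtain $y$. Return the solution $w$ of the equations $\zeta\alpha_rs_{d^r}(w)=y_r$, $1\le r\le n$.
\end{Algo}

\begin{Prop}[Correctness and cost of Algorithm~\ref{alg:one}]\label{prop:one}
The point $w$ represents a vertex of $X$ that no point of $S$ represents. The number of calls is at most
\[
3n^2k^2+\sum_{m=1}^{n-1}\Big(\lambda_m+O\big(kF^2\log(\lambda_m+2)\big)\Big),
\quad\text{where}\quad
\lambda_m=1+\max\Big\{0,\ \log\frac{\log(2R_m/M)}{\log(M/\eps)}\Big\}.
\]
\end{Prop}

\begin{proof}
Put $U_1=\R^n$ and $\pi_1(d)=\|d\|$. For $v\in X_v$, let $\rho_r(v)$ be the radius of the largest ball in $v+U_r$ that is centred at $v$ and contained in $P$. By \eqref{eq:P},
\[
\rho_r(v)=\min\{s_d(v)/\pi_r(d):\ d\in D(S),\ \pi_r(d)>0\}.
\]
So $\rho_r$ is the function $b$ of round $r$. We have $\rho_r\ge M$ by \eqref{eq:basic}, and $\rho_r\le R_{n-r+1}$ for $r\ge2$. Define the nonempty sets
\[
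V_r=\{v\in X_v:\ \phi_r(v)\le\min_X\phi_r+\tau_r\}.
\]

\emph{The rounds.} Assume that $0<\alpha_1,\dots,\alpha_{r-1}\le1$, and measure $\min_X\phi_{r-1}$ by one call. If $t>\pi_r(d)$, then $\psi_d(t)=\tau_{r-1}$ by \eqref{eq:basic}. Otherwise, by \eqref{eq:call}, one more call gives $\psi_d(t)$ to within $\eta$. Since $M/\eps\ge K\ge64n^2\kappa^{-2n}$, we have
\[
\Gamma=\frac{\tau_r}\eta\ge\frac{\kappa^nM}{8n\eps}\ge\sqrt{M/\eps}\ge2 .
\]
So Lemma~\ref{lem:scale} applies with $\lambda=\lambda_{n-r+1}$. The first inequality of \eqref{eq:scale} shows that $V_r\subset V_{r-1}$ and that $\alpha_rs_{d^r}\le M/4$ on $V_r$. In particular $\alpha_r\le1$, and the induction continues.

Write $p_r=\pi_r(d^r)$. For every $v\in V_n$ and $1\le r\le n$,
\begin{equation}\label{eq:pivots}
\alpha_rs_{d^r}(v)\le2M,\qquad\alpha_rp_r\rho_r(v)\ge\tau_n,\qquad s_{d^r}(v)\le2\sqrt n\,p_r\rho_r(v).
\end{equation}
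For $r\ge2$ this follows from \eqref{eq:scale}. For $r=1$ it follows from $s_{d^1}(v)\le M+2\eps+\tau_1\le2M$ and $p_1\rho_1(v)\ge M/\sqrt n\ge\tau_n$.

\emph{The last step.} By \eqref{eq:call}, one call evaluates $g$ on $[-2,2]^n$ to within $\eta$. This completes the count of calls. Let $v$ be the vertex whose slope Lemma~\ref{lem:slope} estimates. It attains the minimum at some $z\in[-2,2]^n$, so
\[
(1-2\zeta)\phi_n(v)\le g(z)\le(1+2\zeta)\min_X\phi_n .
\]
By \eqref{eq:pivots}, $\min_X\phi_n\le2nM$. Hence $\phi_n(v)-\min_X\phi_n\le16\zeta nM=\tau_n$, that is, $v\in V_n$.

The vectors $d^r$ are linearly independent, so $w$ is well defined. Abbreviate $\rho_r=\rho_r(v)$. By Lemma~\ref{lem:slope} and \eqref{eq:pivots},
\[
|(d^r)^\top(w-v)|\le\frac{K_1\eta}{\zeta\alpha_r}\le\xi\,p_r\rho_r,
\qquad\text{where }\xi=\frac{K_1\eta}{\zeta\tau_n}\le512\,n^2K_1\kappa^{-2n}\frac\eps M .
\]
Let $q^r$ be the normalized projection of $d^r$ onto $U_r$. These vectors form an orthonormal basis, and $v\pm\rho_rq^r\in P$. Write $w-v=\sum_rc_r\rho_rq^r$. The product $(d^r)^\top q^i$ equals $0$ for $i>r$ and $p_r$ for $i=r$. For $i<r$, the slack $s_{d^r}$ is nonnegative at $v\pm\rho_iq^i$, so
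\[
\rho_i\,|(d^r)^\top q^i|\le s_{d^r}(v)\le2\sqrt n\,p_r\rho_r .
\]
Therefore $|c_r|\le\xi+2\sqrt n\sum_{i<r}|c_i|$, which gives
\[
\sum_r|c_r|\le(3\sqrt n)^n\xi\le\frac\omega{3M}=:\chi .
\]
By convexity, $v\pm(w-v)/\chi\in P$. Since $\chi\le1/2$, \eqref{eq:mac} and \eqref{eq:basic} show that $w$ represents $v$.

\emph{The vertex is new.} Since $v\in V_1$, we have $h_X(d^1)-(d^1)^\top v\le M/4$. If a point of $S$ represented $v$, we would get
\[
h_X(d^1)-h_S(d^1)\le\tfrac38M+\omega\le\tfrac78M<M-2\eps,
\]
contrary to \eqref{eq:gap}.
\end{proof}

\subsection{Finding the whole polytope}\label{sec:full}

\begin{Algo}[Approximating $X$, given $\oracle$, $k$, $\eps$ and $\delta\ge C_0\eps$]\label{alg:full}\

\smallskip\noindent
{\sf Initialize.} Apply Lemma~\ref{lem:slope} to $g=-h_X$, with $\eta=2\sqrt n\,\eps$, to obtain $y$. Set $S_1=\{-y\}$ and $M_0=\infty$.

\smallskip\noindent
{\sf For $j=1,2,\dots$:}
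\begin{itemize}
\item Call the oracle at every $d\in D(S_j)$. Let $d^1$ maximize $\oracle(d)-h_{S_j}(d)$, and set
\[
M_j=\min\{M_{j-1},\ \oracle(d^1)-h_{S_j}(d^1)+\eps\}.
\]
\item If $M_j\le\delta/\sqrt n$, return $S_j$.
\item Otherwise run Algorithm~\ref{alg:one} with $S_j$, $M_j$, $d^1$ and $R_m=4\sqrt n\,M_{\min\{m,j\}}$. If it returns $w$, set $S_{j+1}=\conv(S_j\cup\{w\})$.
\end{itemize}
\end{Algo}

Each new vertex needs $n-1$ searches, but these cannot all be long. A search in an $m$-dimensional subspace is long only if the gap $M_j$ has fallen far below $M_m$. This is the source of the constant $c(n,k)$.

\begin{Th}[Convergence of Algorithm~\ref{alg:full}]\label{th:upper}
Let $n,k\ge1$ and $C_0\eps\le\delta\le R$. Algorithm~\ref{alg:full} returns a polytope $S$ with at most $n_v$ vertices and $\dist(S,X)\le\delta$. The number of calls is at most
\[
c(n,n_v)\,\Lambda+O\big(nk^2F^2\log(\Lambda+2)\big).
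\]
\end{Th}

\begin{proof}
The first point is within $2\sqrt nK_1\eps\le\omega$ of a vertex in the maximum norm, so it represents that vertex. By \eqref{eq:D} and induction on $j$, we have $h_X\le h_{S_j}+M_j\|\cdot\|_1$.

Suppose that the algorithm does not stop at iteration $j$. Then $M_j\ge2\omega$ and \eqref{eq:gap} holds. To justify the value of $R_m$, let $i=\min\{m,j\}$. By \eqref{eq:basic},
\[
P\subset X+3M_j\B\subset S_i+4M_i\B .
\]
Since $\dim S_i\le m-1$, every $m$-dimensional ball has a diameter orthogonal to the affine hull of $S_i$. If the ball lies in $P$, its radius is therefore at most $4\sqrt nM_i$.

So Proposition~\ref{prop:one} applies, and each new point represents a new vertex. The algorithm thus stops at some iteration $p\le n_v$. At that time $S_p\subset X+\omega\B$ and $X\subset S_p+(\delta/\sqrt n)\B$. Hence $\dist(S_p,X)\le\delta$.

It remains to count the calls. For $j<p$, let $\Lambda_j=\log\log(M_j/\eps)$. This sequence is nonincreasing. We have $M_1\le R+\omega+2\eps\le2R$ and $M_j/\eps>\delta/(\sqrt n\,\eps)\ge\sqrt{\delta/\eps}$. It follows that $\Lambda_1-\Lambda_j\le\Lambda+2$. At iteration $j$ we have $2R_m/M_j\le M_{\min\{m,j\}}/\eps$, and so
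\[
\lambda_m\le1+\Lambda_{\min\{m,j\}}-\Lambda_j\le\Lambda+3 .
\]
Now $\Lambda_{\min\{m,j\}}-\Lambda_j$ is the sum of $\Lambda_i-\Lambda_{i+1}$ over $m\le i<j$. Therefore
\begin{align*}
\sum_{j=1}^{p-1}\sum_{m=1}^{n-1}\big(\Lambda_{\min\{m,j\}}-\Lambda_j\big)
&=\sum_{i=1}^{p-2}\min\{i,n-1\}\,(p-1-i)\,(\Lambda_i-\Lambda_{i+1})\\
&\le c(n,p)\,(\Lambda+2).
\end{align*}
Finally, $c(n,p)\le c(n,n_v)\le nk$. The remaining terms come from fewer than $nk$ uses of Lemma~\ref{lem:scale}, at most $k$ uses of Lemma~\ref{lem:slope}, and at most $kF$ calls on the sets $D(S_j)$.
\end{proof}

\begin{Rem}
The algorithm does not use $R$. If $n=1$, it performs no search, and if $n_v\le2$, every $\lambda_m$ equals $1$. In these cases the number of calls is bounded independently of $R$, $\eps$ and $\delta$.
\end{Rem}

\subsection{Reaching accuracy $5\eps$}\label{sec:five}

The constant $C_0$ is large. It can be replaced by $5$ at the cost of a constant factor in the number of calls. The output of Algorithm~\ref{alg:full} leaves only polylogarithmically many candidates for $X$, and we eliminate these by halving, as in \cite{Litt}.

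We use the following case of the net theorem of Haussler and Welzl \cite{HW}. Call a subset of $\R^q$ a \emph{range} if it is a Boolean combination of at most $s$ halfspaces. Every finite set $\mathcal Y\subset\R^q$ has a subset of size $O_{q,s}(1)$, called a \emph{net}, that meets every range containing more than half of $\mathcal Y$.

\begin{Th}[Accuracy $5\eps$]\label{th:five}
Let $R\ge5\eps$. With $O_{n,k}(\log\log(R/\eps))$ calls, one can find a polytope $\hat X\supset X$ with $\dist(\hat X,X)\le5\eps$.
\end{Th}

\begin{proof}
\emph{The candidates.} Put $M=C_0\eps$, and increase $R$ to $M$ if it is smaller. Run Algorithm~\ref{alg:full} with $\delta=M$ to obtain $S$. The slacks of Subsection~\ref{sec:notation} take values in $[M,R+3M]$ on $X$, and $P\subset X+3M\B$.

Let $\chi=\eps/(30\sqrt nM)$. Partition the points $x$ whose slacks all lie in $[M,R+3M]$ according to the integer parts of $\log_{1+\chi}(s_d(x)/M)$, $d\in D(S)$. Let $Z$ contain one point from each class. Then $\log|Z|=O_{n,k}(\log\log(R/\eps))$.

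If $z\in Z$ is in the class of the vertex $v$, then $|s_d(z)-s_d(v)|\le\chi s_d(v)$ for all $d\in D(S)$. Hence $v\pm(z-v)/\chi\in P$, and \eqref{eq:mac} gives
\[
|d^\top(z-v)|\le\chi\big(h_X(d)-d^\top v\big)+\eps\|d\|/10\qquad\text{for all }d\in\R^n.
\]
So replacing each vertex by the point of its class gives a polytope $Y^*$ with $\dist(Y^*,X)\le\eps/10$.

A \emph{candidate} is a tuple in $Z^k\subset\R^{nk}$, which we also regard as its convex hull $Y$. It is \emph{compatible} with a call at $d$ if $|h_Y(d)-\oracle(d)|\le1.1\,\eps\|d\|$. The candidate $Y^*$ is compatible with every call.

\emph{A stopping test.} Let $\hat X\supset X$ be the intersection of the halfspaces $\{x:d^\top x\le\oracle(d)+\eps\|d\|\}$ over all calls made. Call a simplex $T$ spanned by $n$ independent unit vectors \emph{narrow} if all its points have norm at least $0.9$. Its \emph{grid} consists of the points whose barycentric coordinates are multiples of $1/(100n)$.

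Suppose that $h_Y$ is linear on a narrow simplex $T$, and that $Y$ is compatible with calls at all grid points. The function $\varphi=h_X-h_Y$ is convex on $T$, and $|\varphi|\le2.1\eps$ on the grid. Thus $\varphi\le2.1\eps$ on $T$. For each $d\in T$ there is $d'\in T$ such that $0.99d+0.01d'$ is a grid point: multiply the barycentric coordinates of $d$ by $0.99$, round them up, and add the missing mass to any one of them. By convexity, $\varphi(d)\ge-\frac{1.01}{0.99}\,2.1\eps\ge-2.2\eps$. Moreover, $h_{\hat X}\le h_Y+2.1\eps$ at the vertices of $T$, and hence on $T$. Therefore
\begin{equation}\label{eq:cert}
h_{\hat X}(d)\le h_X(d)+4.3\eps\le h_X(d)+5\eps\|d\|\qquad\text{for all }d\in T.
\end{equation}

\emph{Halving.} Compatibility with the calls on one grid defines a range, with $s=O_{n,k}(1)$. Repeat the following round. Take a net of the candidates that are compatible with all calls so far. Refine the normal fans of its members into $O_{n,k}(1)$ cones over narrow simplices, and call the oracle on all their grids.

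If, for each simplex, some member of the net is compatible with the calls on that simplex, return $\hat X$. This is correct by \eqref{eq:cert}. Otherwise some range misses the net, so at least half of the remaining candidates have become incompatible. Since $Y^*$ always remains, there are at most $k\log|Z|+1$ rounds.
\end{proof}

\begin{Rem}[No bound on the number of vertices]
The proof of \eqref{eq:cert} uses only the convexity of $X$. If $k$ is unknown, one can try $k=1,2,\dots$ in turn. An attempt is abandoned when an instruction cannot be carried out, or when it takes more steps than the analysis allows. Any output is correct, and the attempt $k=n_v$ produces one. The total number of calls is $O_{n,n_v}(\log\log(R/\eps))$.
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The first statement follows from Theorems~\ref{th:lower} and \ref{th:upper}. In the second, the lower bound follows from Theorem~\ref{th:lower} and $N\ge1$. The upper bound follows from Theorem~\ref{th:upper} if $\delta\ge C_0\eps$. Otherwise $\Lambda=\log\log(R/\eps)-O_{n,k}(1)$, and it follows from Theorem~\ref{th:five}.
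\end{proof}

\section{Noisy function values}\label{sec:values}

Let $\mathcal F$ be the class of functions $f=\max\{f_1,\dots,f_k\}$ on $\R^n$ in which $f_i(0)=0$, $\|\nabla f_i(0)\|\le1$, and $\nabla f_i$ is $1$-Lipschitz. Suppose that $f$ can be evaluated anywhere with error at most $\sigma$, while the individual $f_i$ are not available. In the smooth case, forward differences give the gradient with an error of order $\sqrt\sigma$. The next result gives the cost of the same accuracy for $\partial f(0)$. Its lower bound allows arbitrary evaluation points.

\begin{Cor}\label{cor:values}
Put $\eps=\sqrt{2\sigma}$ and $R=2$. Theorem~\ref{th:main} remains true when $N$ is the number of noisy function values needed to find $\partial f(0)$ to within $\delta$ for every $f\in\mathcal F$.
\end{Cor}

\begin{proof}
Let $X=\partial f(0)$. Then $|f(x)-h_X(x)|\le\|x\|^2/2$. For a unit vector $d$, the measured value of $f(\eps d)/\eps$ differs from $h_X(d)$ by at most $\sigma/\eps+\eps/2=\eps$. So one function value simulates one call, which gives the upper bounds.

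For the lower bound, take the family in the proof of Theorem~\ref{th:lower} with the smaller oracle error $\eps'=\sigma/(2pH)=\eps^2/(24p\delta)$. To each $X$ in it, associate
\[
f(x)=\max\big\{h_\Sigma(x),\ h_X(x)-\tfrac12\|x\|^2\big\}.
\]
This is the maximum of $m+1$ linear functions and the $p$ functions $x^\top v^i-\frac12\|x\|^2$. Hence $f\in\mathcal F$ and $\partial f(0)=X$.

Each $v^i$ is within $pH$ of $\Sigma$, so $f(x)=h_\Sigma(x)$ when $\|x\|\ge2pH$. When $\|x\|<2pH$, one call to ${\sf D}^{\eps'}$ gives $f(x)$ to within $\sigma$. The lower bound for this family therefore applies to function values. Finally, $\eps'\le\eps$ and $\log(\delta/\eps')=2\log(\delta/\eps)+\log(24p)$. So replacing $\eps$ by $\eps'$ in \eqref{eq:Lambda} lowers $\Lambda$ by at most $O_{n,k}(1)$.
\end{proof}

\section{Discussion}\label{sec:disc}

We have determined, up to lower-order terms, how many inexact directional derivatives are needed to approximate a polyhedral subdifferential. Table~\ref{tab} collects the main cases. The constant $c(n,k)$ equals $k-2$ in $\R^2$, and $2k-6$ in $\R^3$ when $k\ge4$.

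\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||l|l|}
\hline
Accuracy $\delta$ & Number of calls & Source\\ \hline\hline
$5\eps$ & $\Theta(\log\log(1/\eps))$ & Theorems~\ref{th:lower}, \ref{th:five}\\
$C\eps$, fixed $C\ge C_0$ & $(c+o(1))\log\log(1/\eps)$ & Theorems~\ref{th:lower}, \ref{th:upper}\\
$\eps^{1-\gamma}$, fixed $\gamma\in(0,1)$ & $c\log(1/\gamma)+O(\log\log(4/\gamma))$ & Theorems~\ref{th:lower}, \ref{th:upper}\\ \hline
\end{tabular}
\caption{Calls that are necessary and sufficient as $\eps\to0$, for $R=1$ and fixed $n\ge2$, $k\ge3$. Here $c=c(n,k)$, and the implied constants depend on $n$ and $k$.}\label{tab}
\end{table}

The results are asymptotic, and we have not optimized the constants. At the precision of ordinary computations, the additive term in Theorem~\ref{th:upper} exceeds the leading one. That term is polynomial in $k$ for fixed $n$, and in $n$ for fixed $k$, but its true order is not known. Our value of $C_0$ is $F^{O(nk)}$, and for $5\eps\le\delta<C_0\eps$ we have found the number of calls only up to a factor depending on $n$ and $k$. It remains open whether the leading constant is still $c(n,k)$ in that range.

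\begin{thebibliography}{99}

\bibitem{AH} C.~Audet and W.~Hare. Algorithmic construction of the subdifferential from directional derivatives. arXiv:1609.02928, 2016.

\bibitem{BKS} A.M. Bagirov, B.~Karas\"ozen, and M.~Sezer. Discrete gradient method: derivative-free method for nonsmooth optimization. {\em Journal of Optimization Theory and Applications}, 137(2):317--334, 2008.

\bibitem{BKK} C.~Bhattacharyya, R.~Kannan, and A.~Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

\bibitem{BLO} J.V. Burke, A.S. Lewis, and M.L. Overton. Approximating subdifferentials by random sampling of gradients. {\em Mathematics of Operations Research}, 27(3):567--584, 2002.

\bibitem{BG} P.~Businger and G.H. Golub. Linear least squares solutions by Householder transformations. {\em Numerische Mathematik}, 7:269--276, 1965.

\bibitem{CY} R.~Cole and C.K. Yap. Shape from probing. {\em Journal of Algorithms}, 8(1):19--38, 1987.

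\bibitem{CSV} A.R. Conn, K.~Scheinberg, and L.N. Vicente. {\em Introduction to Derivative-Free Optimization}. SIAM, 2009.

\bibitem{Dink} W.~Dinkelbach. On nonlinear fractional programming. {\em Management Science}, 13(7):492--498, 1967.

\bibitem{DEY} D.~Dobkin, H.~Edelsbrunner, and C.K. Yap. Probing convex polytopes. In {\em Proceedings of the 18th ACM Symposium on Theory of Computing}, pages 424--432, 1986.

\bibitem{FMN} Y.~Filmus, S.~Moran, and E.~Nesterova. Optimal reconstruction from linear queries. arXiv:2605.19625, 2026.

\bibitem{GGKLS} F.~Gao, L.J. Guibas, D.G. Kirkpatrick, W.T. Laaser, and J.~Saxe. Finding extrema with unary predicates. {\em Algorithmica}, 9:591--600, 1993.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Gunt} A.~Guntuboyina. Optimal rates of convergence for convex set estimation from support functions. {\em Annals of Statistics}, 40(1):385--411, 2012.

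\bibitem{HN} W.~Hare and J.~Nutini. A derivative-free approximate gradient sampling algorithm for finite minimax problems. {\em Computational Optimization and Applications}, 56(1):1--38, 2013.

\bibitem{HW} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. {\em Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem{KY} K.A. Khan and Y.~Yuan. Constructing a subgradient from directional derivatives for functions of two variables. arXiv:2001.10670, 2020.

\bibitem{Kiwiel} K.C. Kiwiel. A nonderivative version of the gradient sampling algorithm for nonsmooth nonconvex optimization. {\em SIAM Journal on Optimization}, 20(4):1983--1994, 2010.

\bibitem{LSV} Y.T. Lee, A.~Sidford, and S.S. Vempala. Efficient convex optimization with membership oracles. In {\em Proceedings of the 31st Conference on Learning Theory}, 2018.

\bibitem{Li} S.-Y.R. Li. Reconstruction of polygons from projections. {\em Information Processing Letters}, 28(5):235--240, 1988.

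\bibitem{LB} M.~Lindenbaum and A.M. Bruckstein. Blind approximation of planar convex sets. {\em IEEE Transactions on Robotics and Automation}, 10(4):517--529, 1994.

\bibitem{Litt} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. {\em Machine Learning}, 2:285--318, 1988.

\bibitem{Mac} A.M. Macbeath. A theorem on non-homogeneous lattices. {\em Annals of Mathematics}, 56:269--293, 1952.

\bibitem{RW} R.T. Rockafellar and R.J.-B. Wets. {\em Variational Analysis}. Springer, 1998.

\end{thebibliography}

\end{document}
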